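# Age of Information in Multipath Relay Networks: The Price of Serving Several Destinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the age of information (AoI) when one source updates several destinations through a relay network of arbitrary topology. Time is slotted, the source generates updates at will, and the links are independent and free of interference. Each link has an arbitrary delay distribution. Transmissions may be preempted or restarted at no cost, and a new transmission draws a new delay. For memoryless links, always sending the freshest packet is known to be optimal for all nodes at once. We determine what replaces this statement for general links: (a) the minimal average AoI of one destination lies between the mean length of an explicit random shortest path and 24 times that mean; (b) with $m$ links, a local policy without feedback keeps every node within a factor $(1+o(1))\ln m/\ln\ln m$ of its own optimum; (c) with $k$ destinations, a centralized policy keeps each within a factor $O(\sqrt k)$ of its own optimum, whatever the size of the network. In the worst case, the factor in (b) is optimal including its leading constant, and the order in (c) is optimal. Both lower bounds hold for all causal policies, already in two-hop networks where retransmission never lowers the success probability.

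## I. Introduction

A monitor or controller needs recent information about the process it watches, and the age of information measures how recent that information is [1], [2]. When updates pass through relays, a basic decision arises at every link. A fresher packet has arrived while an older one is being sent. Should the link switch?

Zhang and Xu [3] examined this decision for a source, a relay and a destination joined by three erasure links. They derived the stationary AoI distribution for three relay rules. Their numerical comparison favors a relay that always switches and has no buffer. This agrees with a theorem of Bedewy, Sun and Shroff [4]: with exponential link delays, preempting in favor of the freshest packet is optimal at all nodes of any network simultaneously. The resulting AoI is distributed as a shortest-path length with independent exponential weights, as shown by Nasser, Issa and Abou-Faycal [5] and by Maranzatto and Michelen [6].

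These conclusions depend on the links being memoryless. Under hybrid ARQ, the receiver combines successive copies of a packet, so switching throws away progress [7]. Preemption under general delays has been optimized for a single link [8], [9], and the AoI of lines with given renewal update processes was computed in [10], [11]. The closest network result we know is Theorem 2 of [4]. For new-better-than-used delays, it shows that a non-preemptive policy is near optimal at every node, with a gap of at most twice the mean delay of the route. It requires each node to have only one incoming link, and Remark 1 of [4] identifies multiple paths as the obstacle to going further. Even the three-node system of [3] has two paths.

In this paper we ask whether some relay rule is good for all destinations when both the topology and the delay distributions are arbitrary. We work in a slotted, interference-free model with free preemption. Each destination is compared with the smallest average AoI it could obtain if the whole network served it alone. We first determine this benchmark within a factor 24. We then show that no policy can in general approach all the benchmarks within a constant factor, and we find the worst-case loss:
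$$
(1+o(1))\frac{\ln m}{\ln\ln m}\quad\text{for } m \text{ links},\qquad\qquad \Theta(\sqrt k)\quad\text{for } k \text{ destinations}.
$$

The conflict comes from multiple paths. A destination that hears many relays wants their incoming links to restart often, since one of them will be lucky. Another destination may need the same links to persist.

Two tools are borrowed. Restart schedules with geometrically growing lengths are familiar from Luby, Sinclair and Zuckerman [12], and Lemma 1 adapts the backward exploration of [6] to links with memory.

Section II fixes the model, and Section III treats one destination. Sections IV and V determine the loss in terms of $m$ and $k$, respectively. Section VI concludes, and the longer proofs are in the Appendices.

## II. System Model and Problem Formulation

The network is a finite directed graph $G$ with a source $s$ from which every node is reachable. Slot $t$ is the interval $[t,t+1)$. At time $t$ the source can generate a packet with timestamp $t$. Initially every node holds a packet with timestamp $0$.

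Link $e$ has success probabilities $P_e(1),P_e(2),\ldots$, not all zero. A *transmission* on $e$ carries one packet held by the tail of $e$. Its $i$-th slot succeeds with probability $P_e(i)$, given the past and independently across links. Success ends the transmission, and the head holds the packet at the end of that slot. This describes any delay distribution on the positive integers. A constant sequence gives an erasure link, and a nondecreasing one models hybrid ARQ.

In each slot, a link may idle, continue or resume a transmission, or start a new one. A new transmission begins at $i=1$, even if it repeats an earlier packet. All links can be active together. A *policy* makes these decisions, possibly at random, from the past of the entire network and with unlimited storage. The policies we construct store only the freshest packet at each node and the packet in service on each link.

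The age $\Delta_v(t)$ is $t$ minus the largest timestamp held by $v$ at time $t$. Define
$$
\bar\Delta_v^\pi=\limsup_{Q\to\infty}\frac1Q\sum_{t<Q}\mathbb E[\Delta_v(t)],\qquad \Delta_v^*=\inf_\pi\bar\Delta_v^\pi .
$$
For a set $\mathcal D$ of destinations, not containing $s$, let
$$
\rho(G,\mathcal D)=\inf_\pi\max_{d\in\mathcal D}\frac{\bar\Delta_d^\pi}{\Delta_d^*}.
$$
We write $\alpha(m)$ for the supremum of $\rho$ over all instances with at most $m$ links, and $\beta(k)$ for the supremum over all instances with at most $k$ destinations.

**Remark 1.** Bernoulli arrivals of rate $p$, as in [3], correspond to a virtual source joined to $s$ by an erasure link with success probability $p$. Keeping this link always active does no harm, so Theorem 1 and the upper bounds of Theorems 2 and 3 also cover such arrivals. Unlike in [3], our source may resend a packet.

## III. Analysis of Age of Information: One Destination

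Put $h_e(i)=-\ln(1-P_e(i))\in[0,\infty]$, $H_e(0)=0$, and
$$
H_e(t)=\max_{t_1+\dots+t_r=t}\ \sum_{a=1}^r\sum_{i=1}^{t_a}h_e(i).
$$
An *attempt of length $t$* occupies the link for $t$ slots and runs a maximizing sequence of transmissions, each carrying the freshest packet of the tail. It succeeds with probability $1-\mathrm e^{-H_e(t)}$.

The function $H_e$ is nondecreasing, superadditive and unbounded. Let $w_e(z)=\min\{t\ge1:H_e(t)\ge z\}$. For positive integers $c$ and $a\le b$, superadditivity gives
$$
H_e(ca)\ge cH_e(a),\qquad w_e(cz)\le c\,w_e(z),\qquad H_e(a)\le \frac{2a}{b+1}H_e(b). \tag{1}
$$
The last inequality uses $\lfloor b/a\rfloor\ge (b+1)/(2a)$.

Take independent unit exponential variables $\xi_e$ and set $W_e=w_e(\xi_e)$. Then $\Pr\{W_e\le t\}=1-\mathrm e^{-H_e(t)}$. For link lengths $X=(X_e)$, let $D_v(X)$ be the distance from $s$ to $v$, and abbreviate $D_v=D_v(W)$.

Two simple facts will be used repeatedly. First, a link is said to *double* if it makes consecutive attempts of lengths $1,2,4,\ldots$. Let $X_e$ be the time at which its first successful attempt ends. The attempt with length in $[y,2y)$ ends before time $4y$, so
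$$
\Pr\{X_e\le4y\}\ge1-\mathrm e^{-H_e(y)},\qquad y=1,2,\ldots \tag{2}
$$

Second, cut time into periods of length $L$. Say that a period *fails* if at its end $v$ holds no packet generated in that period or later. If any $n$ consecutive periods all fail with probability at most $(1-q)^n$, then
$$
\mathbb E[\Delta_v(t)]\le L(1+1/q). \tag{3}
$$
Indeed, $\Delta_v(t)>(n+1)L$ forces the last $n$ complete periods to fail.

**Theorem 1.** *For every node $v\ne s$, every policy and all integers $0\le x<t$,*
$$
\Pr\{\Delta_v(t)>x\}\ge\Pr\{D_v>x\}.
$$
*Moreover, $\mathbb E[D_v]\le\Delta_v^*\le24\,\mathbb E[D_v]$.*

*Proof.* Call a packet *new* if its timestamp is at least $t-x$. At time $t-x$ only the source can hold one. Draw the $\xi_e$ independently of the past, and give each link a counter starting at zero.

Until $e$ first delivers a new packet, the $i$-th slot of any transmission of a new packet adds $h_e(i)$ to the counter. Declare this slot successful when the counter reaches $\xi_e$. All other slots use independent randomness. Since $\xi_e$ is memoryless, this construction has the correct success probabilities.

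Within $y$ slots after the tail of $e$ first holds a new packet, the counter is at most $H_e(y)$. Crossing $e$ therefore takes at least $W_e$ slots, and $v$ gets no new packet before time $t-x+D_v$. This proves the first claim. Summing over $x$ gives $\mathbb E[\Delta_v(t)]\ge\mathbb E[\min(D_v,t)]$, and hence $\Delta_v^*\ge\mathbb E[D_v]$.

For the upper bound, use periods of length $L=\lfloor8\mathbb E[D_v]\rfloor$. At the start of each period only $s$ is marked. When a node becomes marked, its outgoing links double, and a successful attempt marks the head. By (2) we can couple $X_e\le4W_e$. Markov's inequality shows that $v$ is marked within the period with probability at least $1/2$, independently across periods. Now (3) gives $\bar\Delta_v^\pi\le3L$. ∎

## IV. Characterizing the Age of Information When the Network Has $m$ Links

The period used in Theorem 1 is tuned to one destination. The next theorem gives the cost of serving all nodes together.

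**Theorem 2.** *As $m\to\infty$,*
$$
\alpha(m)=(1+o(1))\frac{\ln m}{\ln\ln m}.
$$
*The upper bound is attained at all nodes by a policy in which each link knows only $m$ and its own success probabilities, and uses no feedback. The lower bound holds for two-hop networks in which every sequence $P_e(i)$ is nondecreasing.*

### A. Upper bound: each link follows its own schedule

Suppose that the links follow independent stationary schedules of attempts, drawn in advance. Extend these schedules and their outcomes to negative times. Let $A_e(t)$ be $t$ minus the starting time of the latest successful attempt on $e$ completed by time $t$.

**Lemma 1.** *If $A_e$ are independent variables distributed as $A_e(0)$, then $\mathbb E[\Delta_v(t)]\le\mathbb E[D_v(A)]$ for all $v$ and $t$.*

*Proof.* Set all ages to zero at negative times. For a link $e$ from $u$ to $u'$,
$$
\Delta_{u'}(t)\le A_e(t)+\Delta_u(t-A_e(t)).
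$$
Run Dijkstra's algorithm backward from $v$. When a node is settled with label $y$, give each link entering it the length $A_e(t-y)$. By induction, any label $y$ of a node $u$ satisfies $\Delta_v(t)\le y+\Delta_u(t-y)$. Hence $\Delta_v(t)$ is at most the final label of $s$.

Each link is examined at most once, at a time determined by the other links examined before it. By independence and stationarity, the revealed lengths are independent with the laws of $A_e(0)$. The final label of $s$ thus has the law of $D_v(A)$. ∎

For erasure links, attempts of length one make $A_e$ equal in law to $W_e$. Lemma 1 and Theorem 1 then give $\rho=1$, which recovers the known optimality of always switching.

For general links we cycle through several attempt lengths. For large $m$, put
$$
\Lambda=\frac{\ln m}{\ln\ln m},\quad M=\lceil\ln\ln m\rceil,\quad b=\Big\lfloor\frac{\Lambda}{3M^2}\Big\rfloor,\quad J=\Big\lceil\frac{\ln m}{\ln b}\Big\rceil .
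$$
Link $e$ computes
$$
x=w_e(M^{-2}),\qquad t_0=w_e(M^{-2}/m),\qquad \ell_j=Mb^jt_0 .
$$
Its cycle has $J$ segments. Segment $j$ consists of one *long* attempt of length $x$, followed by $Mx$ slots that contain $\lfloor Mx/\ell_j\rfloor$ *short* attempts of length $\ell_j$. The cycle is repeated with a uniform random shift. Appendix A shows that this policy has $\bar\Delta_v^\pi\le(1+o(1))\Lambda\,\mathbb E[D_v]$ at every node.

### B. Lower bound: relays cannot favor every time scale

Both of our lower bounds use the same first hop. The source has a link to each of $n$ relays. Given $0=\tau_0<\tau_1<\dots<\tau_J$ and probabilities with $r_j=b\,r_{j-1}$ for some $b\ge2$, each of these links has
$$
P(i)=r_j\quad(\tau_{j-1}<i\le\tau_j),\qquad P(i)=r_J\quad(i>\tau_J). \tag{4}
$$
The relays have no other incoming links. Let $Y_x(t)$ be the set of relays with age at most $x$ at time $t$.

**Lemma 2.** *For every policy and horizon $Q$ there is an index $j$ such that, for all integers $0\le x\le\tau_j$,*
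$$
\frac1Q\sum_{t<Q}\mathbb E|Y_x(t)|\le\frac{b}{b-1}\cdot\frac{nr_jx}{J}+\frac{n(x+1)}Q .
$$

*Proof.* Consider the $nQ$ slots of the first-hop links. Let $f_i$ be the expected fraction of them whose position within a transmission lies in $(\tau_{i-1},\tau_i]$. Put $g_j=\sum_{i\le j}b^{i-j}f_i$. Since $\sum_i f_i\le1$, we have $\sum_jg_j\le b/(b-1)$. Choose $j$ with the smallest $g_j$.

The expected number of successes at positions up to $\tau_j$ is $nQr_jg_j$. If $t>x$, a relay in $Y_x(t)$ had a success in the last $x$ slots, at a position at most $x$. Each success accounts for at most $x$ values of $t$. The times $t\le x$ contribute at most $n(x+1)$. ∎

Appendix B attaches destinations to the relays so that each index $j$ is needed by some of them. This completes the proof of Theorem 2.

## V. Characterizing the Age of Information When There Are $k$ Destinations

The factor in Theorem 2 grows with the network. We now show that the number of destinations alone controls the loss.

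**Theorem 3.** *For every $k\ge1$,*
$$
\frac{\sqrt k}{80}\le\beta(k)\le C\sqrt k,
$$
*where $C$ is an absolute constant; one may take $C=3\cdot10^6$. The upper bound is attained by a centralized policy that knows the network. The lower bound holds for two-hop networks in which every sequence $P_e(i)$ is nondecreasing.*

The lower bound is proved in Appendix C. Here we construct the policy for the upper bound.

Destinations with different time scales compete mainly for links whose tails often receive fresh packets. We arrange that a useful route contains only one such link, its first one. Each time scale gets about a $1/k$ share of these links. Allowing $\sqrt k$ times more time then helps twice: the first link gains a factor $\sqrt k$, and so does the rest of the route. If the rest of the route is already too likely to gain that factor, a small dedicated set of first links is enough.

### A. Description of the policy

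Let $K=\lceil\sqrt k\rceil$ and $\varepsilon=1/10$. For each destination put $T_d=4\lceil2\mathbb E[D_d]\rceil$. Then
$$
T_d\le12\,\mathbb E[D_d],\qquad\Pr\{D_d\le T_d/4\}\ge1/2 .
$$
The *level* of $d$ is the integer $j(d)$ with
$$
4KT_d\le4^{j(d)}<16KT_d. \tag{5}
$$
Only the levels of the destinations are run, so there are at most $k$ of them.

Level $j$ cuts time into *frames* of $4^{j+1}$ slots, starting at time $0$. A frame has four *phases*, numbered $0$ to $3$, of $4^j$ slots each. Every frame of a lower level lies within one phase. Each level marks nodes, and erases its marks when its next frame begins.

Let $\sigma(e)$ be the least $i\ge0$ with $H_e(4^i)\ge1$. Link $e$ is *fast* for level $j$ if $\sigma(e)\le j$, and *slow* otherwise. The policy uses independent uniform variables $U_{e,t}\in[0,1]$, called *coins*.

In a frame of level $j$, let $B$ be the set of links reserved by higher levels for the whole frame. Level $j$ never uses these links. It acts as follows.

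- **Phase 0.** Do nothing.
- **Phase 1.** Only observe. Let $R$ consist of $s$ and all nodes marked by lower levels in the frames inside this phase.
- **Phase 2.** Let $t$ be the starting time, and let $E_R$ be the set of links outside $B$ that lead from $R$ to its complement. Reserve $e\in E_R$ if $U_{e,t}\le\theta_e$, where
$$
\theta_e=\begin{cases}\varepsilon,& e\text{ fast},\\ \varepsilon/K,& e\text{ slow, and } e\in S_d\text{ for some } d\text{ of level } j,\\ \varepsilon/K^2,&\text{otherwise.}\end{cases}
$$
The sets $S_d$ are defined below. The reservation covers the first $4^{\min(j,\sigma(e))}$ slots of the phase, which are used for one attempt. If it succeeds, the head is marked at the start of phase 3.
- **Phase 3.** When a node is marked by level $j$, its outgoing links double, and a successful attempt marks the head. A link gives up for the rest of the phase as soon as a lower level needs it.

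It remains to define $S_d$. By Lemma 3 below, the law of $R$ depends only on $B$. Call a set of nodes *safe* if a random set with this law meets it with probability at most $1/2$.

Given $B$, the observed $R$, and auxiliary weights $W$, let $Z_d(W)$ be the set of nodes having a path to $d$ with the following properties:

- it uses no link of $B$ and no node of $R$;
- its node set is safe;
- its $W$-length is at most $T_d$.

The path consisting of $d$ alone is allowed. A slow link of $E_R$ is *heavy* for $d$ if its head belongs to $Z_d(W)$ with probability at least $1/K$, and *light* otherwise. Add heavy links to $S_d$ in a fixed order until the sum of their values $H_e(T_d)$ exceeds $1$ or none remains. Each value is below $1$, so
$$
\sum_{e\in S_d}H_e(T_d)\le2. \tag{6}
$$

### B. Analysis of the policy

Let $R'$ be defined as $R$ is, but for phase 3.

**Lemma 3.** *The policy is well defined, and each frame of level $j$ has the following properties.*

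1. *Every node in $R$, and every node marked by level $j$, holds a packet generated since the frame began.*
2. *Lower levels use a link in phase 3 only if its tail belongs to $R'$.*
3. *Condition on the history before the frame and on all coins of higher levels. Then $R$ and $R'$ are independent, with a common law depending only on $B$. They are also independent of the coins and the potential attempt outcomes of level $j$ in this frame.*

*Proof.* A reservation by a higher level starts at the beginning of a frame of level $j$. If the link is slow for level $j$, the reservation covers a whole number of such frames, and the link is in $B$ during them. If it is fast, the reservation ends within phase 0. Thus reservations never collide with the work of a lower level. All other conflicts are settled in favor of the lower level.

Property 1 follows by induction on the level and on the order of marking. Property 2 holds because a level transmits only from $s$, from nodes marked by lower levels, or from nodes it has marked itself.

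For property 3, argue by induction on the level, which also justifies the definition of safe sets. Throughout phases 1 and 3, the links reserved by levels $j$ and above are exactly those of $B$. Lower levels ignore timestamps and the doubling of higher levels. They therefore run the same procedure in these two phases, with the same $B$ and with independent randomness. ∎

Appendix D shows that a frame succeeds with probability proportional to the chance of a short path avoiding $B$. It then controls the dependence that long reservations create between frames.

## VI. Conclusion

With memoryless links, one relay rule is best for every destination. With general delays and multiple paths, each destination alone can still be served within a constant factor of a shortest-path bound, but the destinations may conflict. The worst-case price of this conflict is $(1+o(1))\ln m/\ln\ln m$ for $m$ links and $\Theta(\sqrt k)$ for $k$ destinations. Since the upper bounds hold for each destination, they also hold for every nonnegatively weighted sum of average ages.

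The constants in Theorems 1 and 3 have not been optimized, and we make no claim that the policy of Section V can be computed efficiently. It remains open whether a local policy can attain $O(\sqrt k)$, and how the loss depends jointly on $k$ and $m$.

## Appendix A. Proof of the Upper Bound in Theorem 2

Let $\kappa=\lceil J/(1-7/M)\rceil$. Since $\ln b\sim\ln\ln m$, we have $\kappa\sim\Lambda$. For large $m$,
$$
M\ge8,\qquad b\ge2,\qquad \kappa\ge\Lambda\ge3M^2b,\qquad\kappa\ge10M^3 .
$$
Fix a link and drop its subscript. We first show that
$$
\Pr\{A\le\kappa t\}\ge1-\mathrm e^{-H(t)}\qquad(t_0\le t<x). \tag{7}
$$
Put $y=\kappa t$. The left side is the probability that a window of $y$ slots contains a complete successful attempt. Since $H(x-1)<M^{-2}$, (1) gives
$$
H(t)\le\frac{2t}{M^2x}. \tag{8}
$$

*Case $y\ge(M+2)x$.* The window contains at least $n=\lfloor(y-x+1)/((M+1)x)\rfloor\ge1$ long attempts, and $y\le(2M+3)nx\le5Mnx$. Hence
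$$
nH(x)\ge\frac{\kappa t}{5M^3x}\ge H(t),
$$
by (8) and $\kappa\ge10M$. This gives (7).

*Case $y<(M+2)x$.* By (1), $x\le mt_0\le b^Jt_0$. So there is $j\in\{1,\dots,J\}$ with $b^{j-1}t_0\le t<b^jt_0$. Then $M<\ell_j/t\le Mb$, which implies $\ell_j\le y/(3M)\le x$. Also,
$$
H(\ell_j)\ge\eta:=(1-1/M)\frac{\ell_j}{t}H(t).
$$
Let $N$ count the short attempts of segment type $j$ inside the window. By (8), we always have $N\eta\le\kappa H(t)\le6/M$. The uniform shift gives
$$
\mathbb E[N]=\frac{(y-\ell_j+1)\lfloor Mx/\ell_j\rfloor}{J(M+1)x}\ge\Big(1-\frac1M\Big)\Big(1-\frac2M\Big)\frac{y}{J\ell_j}.
$$
Using $1-\mathrm e^{-z}\ge z(1-z/2)$, we obtain
$$
\Pr\{A\le y\}\ge\mathbb E[1-\mathrm e^{-N\eta}]\ge\Big(1-\frac7M\Big)\frac{\kappa H(t)}J\ge H(t).
$$
This proves (7).

Long attempts start every $(M+1)x$ slots, and each succeeds with probability at least $1/(1+M^2)$. Therefore
$$
\mathbb E[A]\le x+(M+1)(1+M^2)x\le\kappa x/2 .
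$$

Let $\widetilde W=\max(W,t_0)$. By (7), the quantile coupling has $A\le\kappa\widetilde W$ on $\{\widetilde W<x\}$. The complementary event has probability at least $\mathrm e^{-H(x-1)}\ge1/2$. On that event, resample $A$ from its conditional law, independently of $\widetilde W$. Its conditional mean is at most $2\mathbb E[A]\le\kappa x$. Thus in all cases
$$
\mathbb E[A\mid\widetilde W]\le\kappa\widetilde W .
$$
Make this coupling independently on every link. Following a $\widetilde W$-shortest path gives $\mathbb E[D_v(A)]\le\kappa\,\mathbb E[D_v(\widetilde W)]$.

Finally, $\widetilde W_e\le w_e(\xi_e+z)$ with $z=M^{-2}/m$. The vector $(\xi_e+z)$ has the law of $(\xi_e)$ conditioned on all its entries exceeding $z$. This event has probability at least $\mathrm e^{-1/M^2}$. Lemma 1 and Theorem 1 now give
$$
\bar\Delta_v^\pi\le\kappa\,\mathrm e^{1/M^2}\,\mathbb E[D_v]\le(1+o(1))\Lambda\,\Delta_v^*. \qquad∎
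$$

## Appendix B. Proof of the Lower Bound in Theorem 2

Let $J$ be large and $b=M=\lceil\ln J\rceil$. Use the first hop (4) with $n=(M^4J)^{J+1}$ and, for $1\le j\le J$,
$$
T_j=(M^3J)^j,\quad\tau_j=MJT_j,\quad n_j=(M^4J)^{J+1-j},\quad r_j=\frac1{n_jT_j}.
$$
Then $r_j/r_{j-1}=M$, as required.

Group $j$ has $N_j=M^5\lceil\ln(n+1)\rceil n/n_j$ destinations. Each has links with $P\equiv1$ from $n_j$ relays, called its neighbors. We choose them so that, for every set $Y$ of relays, the fraction of group $j$ with no neighbor in $Y$ is at least
$$
\exp\!\big(-(1+1/M)|Y|n_j/n\big)-M^{-2}. \tag{9}
$$

Such a choice exists. If $|Y|>Mn/n_j$, then (9) is negative. Otherwise, a uniformly random set of $n_j$ relays misses $Y$ with probability at least
$$
\Big(1-\frac{|Y|}{n-n_j}\Big)^{n_j}\ge\exp\!\big(-(1+1/M)|Y|n_j/n\big)
$$
for large $J$, because $n_j$ and $n/n_j$ are both at least $M^4J$. Choose the neighbor sets independently. By Hoeffding's inequality, (9) fails for a given $Y$ with probability at most
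$$
\exp(-2N_j/M^4)\le(n+1)^{-2Mn/n_j}.
$$
There are at most $(n+1)^{Mn/n_j}$ sets $Y$ to consider, so a union bound suffices.

*The individual optimum.* Let all first-hop links start a new transmission every $\ell=T_j/M$ slots, and let the relays forward in every slot. Since $\tau_{j-1}\le\ell/M$, some neighbor of a given destination $d$ in group $j$ succeeds in a period with probability at least $1-\mathrm e^{-a}$, where $a=(1-1/M)\ell/T_j$. Applying (3) to the freshest neighbor gives
$$
\Delta_d^*\le1+\ell(2+1/a)=(1+o(1))T_j .
$$

*An arbitrary policy.* Fix $Q$ and take $j$ from Lemma 2. A destination with no neighbor in $Y_x(t)$ has age greater than $x$. Put $\gamma=(M+1)/((M-1)JT_j)$. For $x\le\tau_j$, Lemma 2, (9) and Jensen's inequality show that the average of $\Pr\{\Delta_d(t)>x\}$ over group $j$ and over $t<Q$ is at least
$$
\mathrm e^{-\gamma x}-M^{-2}-O(1/Q).
$$
Here the implied constant depends only on the network. Sum over $0\le x<\tau_j$. Some destination in the group has average age, up to time $Q$, at least
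$$
JT_j\Big[(1-\mathrm e^{-M})\frac{M-1}{M+1}-\frac1M\Big]-O(1/Q).
$$
The same destination occurs for infinitely many $Q$. Hence $\rho\ge(1-o(1))J$.

The network has $m_J=n(1+JM^5\lceil\ln(n+1)\rceil)$ links, so $\ln m_J\sim J\ln J$. For a given $m$, take the largest $J$ with $m_J\le m$. Then $J\sim\ln m/\ln\ln m$. ∎

## Appendix C. Proof of the Lower Bound in Theorem 3

The case $k=1$ is trivial. For $k\ge2$, use (4) with $J=b=k$ and
$$
T_j=(2k)^j,\quad\tau_j=kT_j,\quad r_j=k^{j-k}/T_k,\quad n=1/(r_1T_1).
$$
Destination $d_j$ has an erasure link from every relay, with success probability $\mu_j=1/(nr_jT_j^2)$. Note that $r_jT_j\le1$, $\mu_jT_j\le1$ and $\tau_{j-1}\le T_j/2$.

To serve $d_j$ alone, use periods of $2T_j$ slots. In the first half, each first-hop link makes one transmission. In the second half, the relays forward to $d_j$. Each relay independently delivers the new packet with probability at least
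$$
\frac{r_jT_j}4\cdot\frac{\mu_jT_j}2=\frac1{8n}.
$$
A period succeeds with probability at least $1-\mathrm e^{-1/8}\ge1/9$, and (3) gives $\Delta_{d_j}^*\le20T_j$.

Now fix any policy and $Q$. Take $j$ from Lemma 2 and $x=\lfloor T_j\sqrt k/2\rfloor\le\tau_j$. For $t>x$, the event $\Delta_{d_j}(t)\le x$ requires a delivery in some slot $t'\in[t-x,t)$ from a relay in $Y_x(t')$. Therefore
$$
\frac1Q\sum_{t<Q}\Pr\{\Delta_{d_j}(t)\le x\}\le\mu_jx\cdot\frac{nr_jx}{k-1}+O(1/Q)\le\frac12+O(1/Q).
$$
The same $j$ occurs for infinitely many $Q$. For this $j$, we get $\bar\Delta_{d_j}^\pi\ge(x+1)/2\ge T_j\sqrt k/4$. Hence $\rho\ge\sqrt k/80$. ∎

## Appendix D. Proof of the Upper Bound in Theorem 3

Fix a destination $d$, and write $j=j(d)$, $T=T_d$ and $Z=Z_d$. Frames are those of level $j$, and fast and slow refer to this level unless stated otherwise. For a set $B$ of links, define
$$
\psi(B)=\Pr\{\text{some path from } s \text{ to } d \text{ avoids } B \text{ and has } W\text{-length at most } T\}.
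$$

**Lemma 4.** *Given the history before a frame and all coins of higher levels, the frame fails for $d$ with probability at most $1-c\,\psi(B)$, where $c=1/360$.*

*Proof. Step 1: finding a first link.* Take auxiliary weights $W$, independent of $R$. Let $\mathcal E$ be the event that either $d\in R$, or some $e\in E_R$ has $W_e\le T$ and its head in $Z(W)$.

Fix $W$ for which the path in the definition of $\psi(B)$ exists. Take the shortest final segment of that path whose node set is not safe. There is one, since $s\in R$ always. With probability greater than $1/2$, the set $R$ meets this segment. In that case the last node of the path in $R$ is either $d$, or is followed by a safe final segment that avoids $R$. So $\mathcal E$ holds. Consequently,
$$
\Pr\{\mathcal E\}\ge\psi(B)/2. \tag{10}
$$

If $d\in R$, the frame succeeds by Lemma 3. From now on, fix $R$ with $d\notin R$ and put $g=\Pr\{\mathcal E\mid R\}$. It suffices to show that the frame succeeds with conditional probability at least $\varepsilon g/18$.

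*Step 2: the rest of the route.* Let $X_e$ be the time that doubling on $e$ would need in phase 3 if it were never stopped. By (1) and (2),
$$
\Pr\{X_e\le4Ky\}\ge1-\mathrm e^{-KH_e(y)}.
$$
We can therefore couple $X$ with independent copies $W^1,\dots,W^K$ of $W$ so that $X_e\le4K\min_iW_e^i$. These variables are independent of phase 2 and of $R'$. Put $Z_i=Z(W^i)$ and $Z^*=\bigcup_iZ_i$.

Let $\mathcal S$ be the event that some successful attempt of level $j$ in phase 2 has its head in $Z^*$. On $\mathcal S$, choose a safe path from that head to $d$ that avoids $B$ and has $X$-length at most $4KT\le4^j$. The choice is independent of $R'$, so $R'$ misses the path with probability at least $1/2$. By Lemma 3, no link of the path is then interrupted, and $d$ is marked in phase 3. It remains to prove that
$$
\Pr\{\mathcal S\}\ge\varepsilon g/9. \tag{11}
$$

*Step 3: the first link.* A fast link of $E_R$ is reserved and succeeds with probability at least $\varepsilon/2$. For a slow link, put $p_e=H_e(T)$. By (1) and (5), $4Kp_e\le H_e(4^j)<1$, so its attempt succeeds with probability at least $2Kp_e$. It is thus reserved and successful with probability at least $2\varepsilon p_e/K$, and at least $2\varepsilon p_e$ if $e\in S_d$. These events are independent across links.

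Split $E_R$ into fast, heavy and light links. One class contains, with probability at least $g/3$, a link with $W_e\le T$ and its head in $Z(W)$. We use the bound $1-\mathrm e^{-2\varepsilon z}\ge\varepsilon z$ for $0\le z\le1$.

If it is the fast class, then $\Pr\{\mathcal S\}\ge(g/3)(\varepsilon/2)$.

If it is the heavy class, then the values $p_e$ of the heavy links sum to at least $g/3$. The same holds for $S_d$, by its construction. Some link of $S_d$ therefore succeeds with probability at least $\varepsilon g/3$. Its head lies in $Z^*$ with probability at least $1-(1-1/K)^K\ge1/2$. So $\Pr\{\mathcal S\}\ge\varepsilon g/6$.

Suppose it is the light class. For a set $Y$ of nodes, let $p(Y)$ be the sum of $p_e$ over light links with head in $Y$. The set $Z(W)$ does not depend on the weights of $E_R$, so $\mathbb E[\min(1,p(Z_1))]\ge g/3$. Consider
$$
\zeta=\sum_{i=1}^K\frac{p\big(Z_i\setminus\bigcup_{i'\ne i}Z_{i'}\big)}{\max(1,p(Z_i))}.
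$$
Each term is at most $1$ and the sets in the numerators are disjoint, so $\zeta\le\min(K,p(Z^*))$. Given $Z_i$, the head of a light link avoids all the other sets $Z_{i'}$ with probability at least $(1-1/K)^{K-1}\ge1/3$. Hence $\mathbb E[\zeta]\ge Kg/9$, and
$$
\Pr\{\mathcal S\}\ge\mathbb E\big[1-\mathrm e^{-2\varepsilon p(Z^*)/K}\big]\ge\varepsilon\,\mathbb E[\zeta]/K\ge\varepsilon g/9 .
$$
This proves (11). Combining it with Step 2 and (10) gives $c=\varepsilon/36$. ∎

Write $B_F$ for the set $B$ in frame $F$. It depends on the history, so we compare it with a set $B_F^0$ that depends only on the coins.

To define $B_F^0$, let each level $j'>j$ make fictitious reservations of all links in every phase 2, with the same coins and durations as before. The threshold is:

- $\varepsilon$ for links that are fast for $j'$;
- $\varepsilon/K$ for the other links, if $j'\le j+K+2$;
- $\varepsilon/K^2$ for the other links, if $j'>j+K+2$.

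Let $B_F^0$ be the set of links fictitiously reserved for all of $F$. It contains only slow links.

Every link of $B_F\setminus B_F^0$ belongs to the current set $S_{d'}$ of a destination with $j(d')\ge j+K+3$. For such a destination, (5) gives $T/T_{d'}\le4^{-K-2}$. By (1) and (6),
$$
\sum_{e\in S_{d'}}H_e(T)\le4^{-K-1}\le\frac1{4k}.
$$
Since $\Pr\{W_e\le T\}\le H_e(T)$, it follows that
$$
\psi(B_F)\ge\psi(B_F^0)-1/4. \tag{12}
$$

Next fix a slow link $e$, and cut time into *blocks* of length $4^{\sigma(e)}$, starting at $0$. Each fictitious reservation of $e$ lies within one block, so different blocks use different coins.

The starting time of a phase 2 determines its level. Hence, among all levels $j'\ge\sigma(e)$, at most one coin can put $e$ in $B_F^0$, namely the coin at the start of the block. Each level $j<j'<\sigma(e)$ contributes at most one further coin. Thus
$$
\Pr\{e\in B_F^0\}\le\varepsilon+(K+2)\frac\varepsilon K+k\frac\varepsilon{K^2}\le\frac12 .
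$$
The event $e\notin B_F^0$ says that each of certain independent coins exceeds its threshold, and a given coin has the same threshold for every frame. Sharing coins between frames can only raise the joint probability. So, for any finite set $I$ of frames,
$$
\Pr\{e\notin B_F^0\text{ for all }F\in I\}\ge2^{-|I|}. \tag{13}
$$

**Lemma 5.** *Let $(W^F)$ be independent copies of $W$, indexed by frames and independent of the coins. They can be coupled, jointly with the coins, to another family $(\widehat W^F)$ of independent copies of $W$ so that*
$$
\widehat W_e^F\le T/4\quad\Longrightarrow\quad e\notin B_F^0\ \text{ and }\ W_e^F\le4\widehat W_e^F .
$$

*Proof.* For fast links take $\widehat W_e^F=W_e^F$. Treat each slow link $e$ and each of its blocks separately. The block contains $N=4^{\sigma(e)-j-1}$ frames. Put $h=H_e(T/4)$. By (1) and (5),
$$
16Nh\le H_e(4NT)\le H_e(4^{\sigma(e)-1})<1 .
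$$
Write $W_e^F=w_e(\xi_F)$ and $\widehat W_e^F=w_e(\hat\xi_F)$. Form two random patterns.

- The first lists the frames with $\hat\xi_F\le h$, together with their values $\hat\xi_F$.
- The second lists the frames with $e\notin B_F^0$ and $\xi_F/4\le h$, together with their values $\xi_F/4$.

Consider a nonempty set $I$ of frames and values in $[0,h]^I$. The density of the first pattern there is at most $1$. By (13), the density of the second is at least
$$
2^{-|I|}\,4^{|I|}\,\mathrm e^{-4Nh}\ge2\mathrm e^{-1/4}>1 .
$$
Here we count only outcomes in which $\xi_F>4h$ for all frames of the block outside $I$.

The patterns can therefore be coupled to agree whenever the first is nonempty. Extend the coupling to the underlying variables by their conditional laws. If $\widehat W_e^F\le T/4$, then $\hat\xi_F\le h$. Hence $e\notin B_F^0$ and $\xi_F=4\hat\xi_F$, and (1) gives $W_e^F\le4\widehat W_e^F$. ∎

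We can now finish the proof. Condition on all coins of higher levels and apply Lemma 4 and (12) to $n$ consecutive frames, one after another. They all fail with probability at most
$$
\mathbb E\prod_F\Big(1+\frac c4-c\,\psi(B_F^0)\Big)=\mathbb E\prod_F\Big(1+\frac c4-c\,\chi_F\Big),
$$
where $\chi_F$ indicates that some path from $s$ to $d$ avoids $B_F^0$ and has $W^F$-length at most $T$.

By Lemma 5, $\chi_F=1$ whenever $D_d(\widehat W^F)\le T/4$. These last events are independent, and each has probability at least $1/2$. The expectation is thus at most $(1-c/4)^n$. Finally, (3), (5) and Theorem 1 give
$$
\bar\Delta_d^\pi\le1441\cdot4^{j+1}\le1441\cdot768\,K\,\mathbb E[D_d]\le3\cdot10^6\sqrt k\;\Delta_d^* .
$$
The same policy satisfies this bound for every destination, which proves Theorem 3. ∎
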